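# Risk-Averse and Probabilistic Safety Analysis of Linear-Gaussian Systems in Quasi-Polynomial Time, up to a Noise Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal probability of safe operation and the optimal Conditional Value-at-Risk (CVaR) of a bounded maximum cost are characterized by dynamic programs whose grids grow exponentially with the state dimension. Neither objective is convex in the policy. We show that both can be optimized in quasi-polynomial time, up to a margin, for linear systems with Gaussian noise, box input constraints, bounded polyhedral operating regions, and clipped polyhedral costs. The dynamics may be unstable, and the state may be partially observed.

The computed policy competes with all history-dependent policies of a stressed system, whose noise is multiplied by $1+\varepsilon$ and whose constraints are tightened by $\delta$. Its failure probability is at most $(1+\varepsilon)^2$ times the stressed optimum, plus $\delta$. An analogous bound holds for the CVaR at level $\alpha$. The randomized algorithm uses $\exp(O(\varepsilon^{-1}\log^2M))$ arithmetic operations, where $M$ bounds the dimensions, the horizon, the number and scale of the constraints, $1/\delta$, and $1/\alpha$. Approximating the safety probability becomes NP-hard if the margin is dropped, or if finitely supported noise is allowed.

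**Index Terms.** Conditional Value-at-Risk, Stochastic reachability, Safety analysis, Computational complexity.

## I. Introduction

Two optimal control problems are central to the safety analysis of stochastic systems. One asks for the largest probability of remaining in an operating region [2], [3]. The other, solved by Chapman, Fauß, and Smith [1], also measures how far the system strays. For bounded nonnegative costs $c_t$ that vanish exactly on the operating region, the problems are

$$
p^*:=\sup_{\pi}P^\pi(Y=0),\qquad \mathcal J_\alpha^*:=\inf_\pi \mathrm{CVaR}_\alpha^\pi(Y),\qquad Y:=\max_{0\le t<N}\{c_t(X_t,U_t),\,c_N(X_N)\}. \tag{1}
$$

Dynamic programming (DP) solves both in principle, but it requires a grid on the state space. The two-state example in [1] took about 13.5 hours per design on 30 cores, and its authors name higher-dimensional systems as an open direction. We show that, for linear-Gaussian systems, the exponential dependence on dimension can be removed at the price of an arbitrarily small fixed margin.

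### A. Relevance of Bounded Costs

A bounded cost cannot be convex on $\mathbb R^n$ unless it is constant, so (1) is not a convex problem in the policy. Removing the bound restores convexity of the CVaR problem, but it can make the answer uninformative.

For example, let $X_{t+1}=2X_t+U_t+\sigma W_t$, with $X_0=0$, $|U_t|\le1$, standard Gaussian $W_t$, and $\sigma^2=1/(32\log N)$. The feedback $U_t=-2X_t$, clipped to $[-1,1]$, keeps $|X_t|\le 1/2$ throughout with probability at least $1-2N^{-3}$. Yet Jensen's inequality shows that every policy has

$$
E(X_N-1)_+\ge2^{N-1}E(\sigma W_0-2)_+\ge 2^N N^{-O(1)}.
$$

An unbounded cost is thus dominated by trajectories that have already been lost. A bounded cost lets the controller give up on them.

### B. Relevance of the Margin

We compare our policy with the best policy for a slightly harsher system. In design terms, if some controller meets a specification with a small reserve against additional noise, then the algorithm finds a controller that nearly meets it without the reserve. Sec. V shows that some margin is needed in general. Corollary 1 removes it for the safety probability of systems that are not too fragile.

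### C. Related Literature

For linear systems with log-concave noise and convex constraints, Vinod and Oishi [5] prove that the optimal safety probability is log-concave in the initial state. Their scalable algorithms use open-loop controls. Other scalable methods use affine feedback [6] or compute upper bounds [7]. These methods do not guarantee near-optimality among all feedback policies. The underapproximation of $\mathcal J_\alpha^*$-safe sets in [4] still uses DP on the state space. Under partial observation, DP needs an infinite-dimensional information state [8].

For *convex* multistage problems, sample-based bounds are exponential in the horizon [9], and a recent bound for stochastic dual DP is polynomial in the horizon but exponential in the dimension [10]. The methods of [11], [12] avoid both dependencies when the permitted error grows linearly with the horizon. None of these applies to (1).

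Our proof uses several known ideas. The representation of an exponential integral by a control problem with an auxiliary drift is due to Fleming [13] and Boué and Dupuis [14]. Borell [15] and Lehec [16] connect it to log-concavity, and Moehle [17] uses a related convexity in risk-seeking predictive control. We discretize the representation using Talagrand's transport inequality [18]. Gaussian smoothing followed by Hermite truncation comes from learning theory [19]. Polynomial decision rules [20] and purified outputs [21] are also established tools.

*Contributions.* Under Assumption 1, we compute policies for both problems in (1) with the guarantees stated in the abstract (Theorem 2). To our knowledge, this is the first algorithm for either problem that is subexponential in both dimension and horizon and has a guarantee against all feedback policies. It rests on three facts.

1. The CVaR of a clipped maximum cost reduces to maximizing the expectation of a log-concave utility.
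2. Such a maximization becomes a convex program when the inputs and the disturbances are both written as functions of a *fictitious* noise. Polynomials of logarithmic degree suffice in these coordinates. The controller recovers the fictitious noise by inverting a triangular map online.
3. A nonnegligible chance of survival forces the problem to be well conditioned in suitable coordinates, however unstable the dynamics are.

The result is asymptotic. We count real arithmetic operations, comparisons, square roots, and Gaussian samples at unit cost, and we do not analyze round-off.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|f\|_{L^2}:=(E\|f\|^2)^{1/2}$, and $y_+:=\max\{y,0\}$. The symbol $\gamma$ denotes a standard Gaussian measure, and $\mathrm{KL}$ denotes relative entropy.

## II. Control System Model

The initial state $X_0=\mathbf x\in\mathbb R^n$ is given. For $t=0,\dots,N-1$,

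$$
X_{t+1}=A_tX_t+B_tU_t+E_tW_t,\qquad O_{t+1}=C_tX_{t+1}+C_t'W_t,
$$

where the $W_t$ are independent standard Gaussian vectors. The matrices are arbitrary. A *policy* chooses $U_t\in[-1,1]^m$ as a Borel function of the observations $O_1,\dots,O_t$ and an independent random seed.

**Assumption 1 (Clipped polyhedral costs).** There is an $R\ge1$ such that, for $t=0,\dots,N$:

1. $c_t=\min\{1,(g_t)_+\}$, where $g_t$ is a maximum of finitely many affine functions of $(x,u)$ whose gradients have norm at most $R$. The function $g_N$ depends only on $x$.
2. If $u\in[-1,1]^m$ and $g_t(x,u)<1$, then $\|x\|_\infty\le R$.

The operating region at time $t$ is $\{g_t\le0\}$. With state feedback ($C_t=I$, $C_t'=0$), this is a special case of the model in [1].

Let $z$ be the vector of all states and inputs, and let $u$ be its input part. The function $g(z):=\max_tg_t$ is convex and $R$-Lipschitz, and $Y=\min\{1,g(z)_+\}$. By Assumption 1,

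$$
g(z)<1\ \text{ and }\ \|u\|_\infty\le1\quad\Longrightarrow\quad\|z\|\le R_0:=R\sqrt{\dim z}. \tag{2}
$$

Throughout, $M\ge2$ is an upper bound on $N$, all dimensions, the number of affine pieces, $R$, $1/\delta$, and $1/\alpha$. It does not depend on the entries of the system matrices.

## III. Risk-Averse and Probabilistic Safety Analysis

### A. Safety Specifications

As in [1], for $\alpha\in(0,1]$ we use

$$
\mathrm{CVaR}_\alpha^\pi(Y)=\min_{s\in[0,1]}\Big(s+\tfrac1\alpha E^\pi(Y-s)_+\Big). \tag{3}
$$

The risk-averse safe set is $\mathcal S_\alpha^r:=\{\mathbf x:\mathcal J_\alpha^*\le r\}$.

**Definition 1 (Stressed system).** The $(\varepsilon,\delta)$-stressed system has disturbances $(1+\varepsilon)W_t$, inputs in $[-1+\delta,1-\delta]^m$, and functions $g_t+\delta$ in place of $g_t$. Its optimal values and safe sets are $p^*(\varepsilon,\delta)$, $\mathcal J_\alpha^*(\varepsilon,\delta)$, and $\mathcal S_\alpha^r(\varepsilon,\delta)$.

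### B. The Specifications as Log-Concave Utilities

The probability $P^\pi(Y=0)$ is the expectation of the indicator of a convex set of trajectories. The CVaR has a similar structure. For $s\in[0,1)$, define

$$
\varphi_s(y):=\min\Big\{1,\frac{(1-y)_+}{1-s}\Big\}.
$$

Checking the cases $g\le s$, $s<g<1$, and $g\ge1$ gives

$$
(Y-s)_+=(1-s)\big(1-\varphi_s(g(z))\big). \tag{4}
$$

The function $-\log\varphi_s$ is convex and nondecreasing, so $\varphi_s\circ g$ is log-concave. Both problems in (1) therefore lead to maximizing $Ee^{-F(z)}$ for a convex $F\ge0$. This objective is not concave in the policy.

## IV. Characterization of Optimal Safety using Convex Programs

In Secs. IV-A and IV-B, we ignore the input bounds and multiply the noise by a factor $\lambda\in[1,2]$. The bounds will return as part of $F$. Let $D$ be the total number of scalar disturbances.

### A. Construction of a Normal Form

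**Lemma 1 (Normal form).** In $M^{O(1)}$ operations, and independently of $\lambda$, one can compute

- orthonormal coordinates $\omega\in\mathbb R^D$ for $(W_0,\dots,W_{N-1})$;
- integers $\kappa(1)\le\dots\le\kappa(mN)$;
- a vector $z^0$ and matrices $\Psi,G$ with $G^\top G=I$ and $G^\top z^0=0$,

such that the trajectories of deterministic policies are exactly

$$
z=z^0+\lambda\Psi\omega+Ga(\omega), \tag{5}
$$

where $a$ is *causal*: each $a_j$ is a Borel function of $\omega_1,\dots,\omega_{\kappa(j)}$. If some causal $a$ gives $P(\|z\|\le R_0)\ge p>0$, then every column of $\Psi$ has norm at most $R_0/p$.

*Proof.* After the known effects of $\mathbf x$ and the past inputs are subtracted, each observation is $\lambda$ times a fixed linear function of the disturbances. The linear functionals observed by time $t$ span a subspace that increases with $t$. Choose an orthonormal basis adapted to this chain of subspaces, and let $\omega$ be the resulting coordinates. Then $\omega$ is standard Gaussian. List the scalar inputs $u_1,\dots,u_{mN}$ chronologically. The information available to $u_j$ is precisely $\omega_1,\dots,\omega_{\kappa(j)}$ for some $\kappa(j)$, whatever inputs were applied earlier.

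By linearity, $z=\bar z+\lambda H\omega+\Gamma u$. The columns of $\Gamma$ are independent because $z$ contains $u$. Gram–Schmidt orthogonalization, starting from the last column, gives $\Gamma=G\Delta$ with $\Delta$ lower triangular and invertible.

Let $\mathcal V_k:=\operatorname{span}\{G_j:\kappa(j)\ge k\}$. Define the column $\Psi_k$ as the component of $H_k$ orthogonal to $\mathcal V_k$, and put $z^0:=\bar z-GG^\top\bar z$. Then (5) holds with

$$
a_j=(\Delta u)_j+G_j^\top\bar z+\lambda\sum_{k\le\kappa(j)}(G_j^\top H_k)\,\omega_k. \tag{6}
$$

This relation is triangular, so $a$ is causal if and only if $u$ is causal.

For the last claim, fix $k$. By Fubini's theorem, some line parallel to the $k$th axis meets $\{\omega:\|z\|\le R_0\}$ in a set of one-dimensional Gaussian measure at least $p$. This set has Lebesgue measure at least $\sqrt{2\pi}\,p$, so it contains two points at a distance $b\ge2p$. The coordinates $a_j$ with $\kappa(j)<k$ agree at these points. The two trajectories thus differ by $\lambda b\Psi_k$ plus an element of $\mathcal V_k$. By orthogonality, $\lambda b\|\Psi_k\|\le2R_0$. ∎

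### B. Characterization of Log-Concave Utilities

Let $F\ge0$ be convex and $L$-Lipschitz. Fix an integer $\ell\ge1$, and divide $\{1,\dots,D\ell\}$ into $D$ consecutive blocks of length $\ell$. Define $\Sigma:\mathbb R^{D\ell}\to\mathbb R^D$ by

$$
(\Sigma\zeta)_k:=\ell^{-1/2}\sum_{i\in\text{block }k}\zeta_i,
$$

so that $\Sigma\Sigma^\top=I$. The fictitious noise $\xi$ is a standard Gaussian vector in $\mathbb R^{D\ell}$.

**Definition 2 (Plan).** A *plan* is a pair $(a,v)$ of square-integrable Borel functions of $\xi$, with values in $\mathbb R^{mN}$ and $\mathbb R^{D\ell}$. The coordinate $a_j$ depends only on the first $\kappa(j)$ blocks, and $v_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. The cost of the plan is

$$
\mathcal G_\lambda(a,v):=E\Big[F\big(z^0+\Psi\Sigma(\lambda\xi+v)+Ga\big)+\tfrac12\|v\|^2\Big].
$$

Plans form a linear space, and $\mathcal G_\lambda$ is convex on it. The next two lemmas pass between plans and policies.

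**Lemma 2 (From a plan to a policy).** Every plan yields a randomized policy for $\lambda=1$ with

$$
Ee^{-F(z)}\ge e^{-\mathcal G_1(a,v)}.
$$

*Proof.* The map $S(\xi):=\xi+v(\xi)$ is a triangular shear. It is a bijection, and it preserves Lebesgue measure by Fubini's theorem. The first $i$ coordinates of $S^{-1}(\zeta)$ depend only on $\zeta_1,\dots,\zeta_i$.

Let the random seed be a standard Gaussian vector $\zeta'$, and put

$$
\zeta:=\Sigma^\top\omega+(I-\Sigma^\top\Sigma)\zeta'. \tag{7}
$$

Then $\zeta$ is standard Gaussian, $\Sigma\zeta=\omega$, and block $k$ of $\zeta$ depends only on $\omega_k$ and the seed. Hence $a(S^{-1}(\zeta))$ is causal and defines a policy by Lemma 1.

Substitute $\zeta=\xi+v(\xi)$ in the Gaussian integral that defines this policy's utility. This gives

$$
Ee^{-F(z)}=E\exp\Big(-F\big(z^0+\Psi\Sigma(\xi+v)+Ga\big)-\langle\xi,v\rangle-\tfrac12\|v\|^2\Big),
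$$

where $\xi$ is standard Gaussian on the right. Since $v_i$ is independent of $\xi_i$, we have $E\langle\xi,v\rangle=0$. Jensen's inequality completes the proof. ∎

**Lemma 3 (From a policy to a plan).** Suppose that a trajectory of the form (5) satisfies

$$
E\big[e^{-F(z)}\mathbf 1\{\|z\|\le R_0\}\big]=e^{-h}>0.
$$

Then there is a plan $(\hat a,\hat v)$ with

$$
\mathcal G_\lambda(\hat a,\hat v)\le\lambda^2h+\lambda L\|\Psi\|\sqrt{2h/\ell},
$$

$$
\|\hat v\|_{L^2}\le\lambda\sqrt{2h},\qquad\|\hat a\|_{L^2}\le R_0+\lambda\|\Psi\|\big(\sqrt D+\sqrt{2h}\big).
$$

*Proof.* Regard $z$ as a function of $\zeta\in\mathbb R^{D\ell}$ through $\omega=\Sigma\zeta$. Let $Q$ have density $e^{h-F(z)}\mathbf 1\{\|z\|\le R_0\}$ with respect to $\gamma$. Then

$$
\mathrm{KL}(Q\|\gamma)+E_QF(z)=h, \tag{8}
$$

and both terms are nonnegative.

Construct $T(\xi)\sim Q$ one coordinate at a time. Given $T_1,\dots,T_{i-1}$, let $T_i$ be the monotone rearrangement of $\xi_i$ onto the corresponding conditional law under $Q$. Thus $T_i$ depends only on $\xi_1,\dots,\xi_i$.

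Talagrand's inequality [18] states that the monotone coupling of $\gamma$ with a law $\nu$ on $\mathbb R$ has mean squared displacement at most $2\,\mathrm{KL}(\nu\|\gamma)$. Apply it conditionally and sum, using the chain rule for relative entropy:

$$
E\|T-\xi\|^2\le2\,\mathrm{KL}(Q\|\gamma).
$$

Write $T_i-\xi_i=b_i+e_i$, where $b_i:=E[T_i-\xi_i\mid\xi_1,\dots,\xi_{i-1}]$. The $e_i$ are martingale differences. Therefore

$$
E\|b\|^2+E\|e\|^2\le2\,\mathrm{KL}(Q\|\gamma),\qquad E\|\Sigma e\|^2=\frac{E\|e\|^2}{\ell}\le\frac{2h}{\ell}.
$$

Put $\hat a:=a(\Sigma T)$ and $\hat v:=\lambda b$. The trajectory at $\zeta=T$ is

$$
z^0+\Psi\Sigma(\lambda\xi+\hat v)+G\hat a+\lambda\Psi\Sigma e.
$$

Removing the last term changes the expectation of $F$ by at most $\lambda L\|\Psi\|\sqrt{2h/\ell}$. Also, $\frac12E\|\hat v\|^2\le\lambda^2\mathrm{KL}(Q\|\gamma)$. With (8), this proves the first two bounds.

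Finally, (5) gives $\hat a=G^\top(z-\lambda\Psi\Sigma T)$. Here $\|z\|\le R_0$ almost surely, and $\|\Sigma T\|_{L^2}\le\sqrt D+\sqrt{2h}$. ∎

**Lemma 4 (Polynomial plans).** For every plan $(a,v)$ and integer $d\ge1$, there is a plan $(a',v')$ of polynomials of degree at most $d$ such that $\|a'\|_{L^2}\le\|a\|_{L^2}$, $\|v'\|_{L^2}\le\|v\|_{L^2}$, and

$$
\mathcal G_1(a',v')\le\mathcal G_\lambda(a,v)+L\lambda^{-d}\big(\|a\|_{L^2}+\|\Psi\|\,\|v\|_{L^2}\big).
$$

*Proof.* Let $\rho:=1/\lambda$ and

$$
(P_\rho f)(\xi):=E\big[f\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)\,\big|\,\xi\big],
$$

where $\xi'$ is an independent copy of $\xi$. This operator preserves Gaussian means, maps plans to plans, and maps $\lambda\xi$ to $\xi$. By Jensen's inequality,

$$
\mathcal G_1(P_\rho a,P_\rho v)\le\mathcal G_\lambda(a,v).
$$

The operator $P_\rho$ multiplies each Hermite polynomial of degree $k$ by $\rho^k$. Delete the Hermite terms of degree greater than $d$ from $P_\rho a$ and $P_\rho v$. This introduces no dependence on new variables and increases no $L^2$ norm. It changes the two functions by at most $\rho^d\|a\|_{L^2}$ and $\rho^d\|v\|_{L^2}$, respectively. The Lipschitz property of $F$ gives the claim. ∎

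**Theorem 1 (Maximizing a log-concave utility).** Let $F\ge0$ be convex and $L$-Lipschitz, with subgradients computable in $M^{O(1)}$ operations. Let $\varepsilon\in(0,1]$, $\lambda=1+\varepsilon$, and $\eta\in(0,1/2)$, with $L,1/\eta\le M^{O(1)}$. Define

$$
V:=\sup_{a\text{ causal}}E\big[e^{-F(z)}\mathbf 1\{\|z\|\le R_0\}\big],
$$

where $z$ is given by (5). A randomized algorithm with $\exp(O(\varepsilon^{-1}\log^2M))$ operations returns, with probability at least $1-\eta$, a policy for the *original* noise such that

$$
Ee^{-F(z)}\ge V^{\lambda^2}-\eta .
$$

The policy is not subject to input bounds, and it runs within the same operation bound.

*Proof.* If $V\le\eta$, every policy suffices. Otherwise, choose a causal $a$ whose value $e^{-h}$ is at least $Ve^{-\eta/16}$. Then

$$
h\le\bar h:=\log(2/\eta),\qquad\lambda^2h\le-\lambda^2\log V+\eta/4 .
$$

By Lemma 1, the columns of $\Psi$ have norm at most $2R_0/\eta$. The algorithm tests this condition and returns an arbitrary policy if it fails. We may thus assume that $\|\Psi\|\le\psi:=2R_0\sqrt D/\eta$. Set

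$$
\Theta:=R_0+2\psi\big(\sqrt D+\sqrt{2\bar h}\big)+2\sqrt{2\bar h},\qquad\ell:=\big\lceil2\bar h\,(8L\psi/\eta)^2\big\rceil .
$$

Both are $M^{O(1)}$. Choose $d=O(\varepsilon^{-1}\log M)$ so that $L(1+\psi)\Theta\lambda^{-d}\le\eta/4$.

Parametrize plans of degree at most $d$ by their coefficients $\theta$ in the orthonormal Hermite basis. Lemmas 3 and 4 give

$$
\min_{\|\theta\|\le\Theta}\mathcal G_1(\theta)\le-\lambda^2\log V+3\eta/4. \tag{9}
$$

The number of basis polynomials is $K\le(D\ell+1)^d=\exp(O(\varepsilon^{-1}\log^2M))$.

To obtain an unbiased subgradient of $\mathcal G_1$, sample $\xi$ and take a subgradient $y$ of $F$ at the resulting point. Multiply the coordinates of $(G^\top y,\Sigma^\top\Psi^\top y)$ by the permitted basis polynomials at $\xi$. Then add the coefficients of $v$, which form the gradient of $\frac12E\|v\|^2$. Each basis polynomial has second moment one, so this estimate has second moment at most

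$$
\Xi^2:=2L^2(1+\psi^2)K+2\Theta^2 .
$$

Run $I$ projected stochastic subgradient steps on the ball $\|\theta\|\le\Theta$, starting at zero, with step size $\Theta/(\Xi\sqrt I)$. The average iterate has expected optimality gap at most $\Theta\Xi/\sqrt I$ [22]. For a suitable $I=KM^{O(1)}$, this is at most $\eta^2/4$. By Markov's inequality, the gap is at most $\eta/4$ with probability at least $1-\eta$.

On this event, (9) and Lemma 2 give a policy with

$$
Ee^{-F(z)}\ge V^{\lambda^2}e^{-\eta}\ge V^{\lambda^2}-\eta .
$$

Each iteration, and each execution of the policy, takes $dKM^{O(1)}$ operations. ∎

### C. Computation of Safe Policies

**Theorem 2 (Safety analysis in quasi-polynomial time).** Let Assumption 1 hold. Let $\varepsilon,\alpha\in(0,1]$, $\delta\in(0,1/2]$, and $\lambda=1+\varepsilon$. A randomized algorithm with $\exp(O(\varepsilon^{-1}\log^2M))$ operations achieves each of the following with probability at least $1-\delta$.

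1. It returns a policy $\pi$ for the original system with

$$
P^\pi(Y=0)\ge p^*(\varepsilon,\delta)^{\lambda^2}-\delta .
$$

   In particular, $P^\pi(Y>0)\le\lambda^2\big(1-p^*(\varepsilon,\delta)\big)+\delta$.

2. It returns a policy $\pi$ for the original system and a number $\hat{\mathcal J}$ with

$$
\mathrm{CVaR}_\alpha^\pi(Y)\le\mathcal J^*_{\alpha/\lambda^2}(\varepsilon,\delta)+\delta,\qquad\mathcal J_\alpha^*-\delta\le\hat{\mathcal J}\le\mathcal J^*_{\alpha/\lambda^2}(\varepsilon,\delta)+\delta .
$$

The policies satisfy the input bounds surely and run within the same operation bound.

*Proof.* Put $\eta:=\alpha\delta^2/100$ and $\Lambda:=1/(\eta\delta)$, so that $e^{-\Lambda\delta}\le\eta$.

We make a policy from Theorem 1 admissible by clipping its inputs to $[-1,1]$. The controller can recover the observed coordinates of $\omega$ whatever inputs it applies. The true trajectory therefore equals the unclipped trajectory $z$ on the event $\|u\|_\infty\le1$. When we optimize an expectation for the stressed system, deterministic policies suffice, since the seed can be fixed.

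*Part 1.* Take

$$
F(z):=\Lambda\max\{0,\ g(z)+\delta,\ \|u\|_\infty-1+\delta\}.
$$

A safe trajectory of the stressed system has $F=0$ and, by (2), $\|z\|\le R_0$. Hence $V\ge p^*(\varepsilon,\delta)$. On the other hand,

$$
e^{-F(z)}\le\mathbf 1\{g(z)\le0,\ \|u\|_\infty\le1\}+\eta .
$$

Theorem 1 gives $P^\pi(Y=0)\ge p^*(\varepsilon,\delta)^{\lambda^2}-2\eta$. The bound on the failure probability follows from Bernoulli's inequality, $p^{\lambda^2}\ge1-\lambda^2(1-p)$.

*Part 2.* Let $J:=\lceil4/\delta\rceil$, and fix $s\in\{0,1/J,\dots,(J-1)/J\}$. Let $\psi_s$ equal $-\log\varphi_s$ up to the point where $\varphi_s=\eta$, and continue it along its tangent line. Then $\psi_s$ is nonnegative, convex, nondecreasing, and $(J/\eta)$-Lipschitz, and

$$
\varphi_s\le e^{-\psi_s}\le\varphi_s+\eta .
$$

Take

$$
F(z):=\psi_s(g(z))+\Lambda\big(\|u\|_\infty-1+\delta\big)_+ .
$$

Let $\tilde V^s$ be the infimum of $E(Y-s)_+$ for the stressed system. By (2), (4), and $\varphi_s(g)\ge\varphi_s(g+\delta)$,

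$$
V\ge1-\frac{\tilde V^s}{1-s}.
$$

Moreover, $e^{-F}\le\varphi_s(g)\mathbf 1\{\|u\|_\infty\le1\}+\eta$. Theorem 1, Bernoulli's inequality, and (4) now give a policy $\pi_s$ with

$$
E^{\pi_s}(Y-s)_+\le\lambda^2\tilde V^s+2\eta. \tag{10}
$$

For $s=1$, every policy satisfies (10).

Exchanging the infima in (3) gives

$$
\mathcal J^*_{\alpha/\lambda^2}(\varepsilon,\delta)=\inf_{s\in[0,1]}\Big(s+\frac{\lambda^2}{\alpha}\tilde V^s\Big).
$$

Since $\tilde V^s$ is nonincreasing in $s$, rounding $s$ up to the grid costs at most $\delta/4$. By (10), some grid point therefore satisfies

$$
s+\tfrac1\alpha E^{\pi_s}(Y-s)_+\le\mathcal J^*_{\alpha/\lambda^2}(\varepsilon,\delta)+\delta/2 .
$$

Estimate the left side to within $\delta/8$ at every grid point. By Hoeffding's inequality, $M^{O(1)}$ simulations achieve this with probability at least $1-\delta/2$. Return the smallest estimate as $\hat{\mathcal J}$, together with its policy. The stated inequalities follow from (3). The total failure probability is at most $J\eta+\delta/2\le\delta$. ∎

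Theorem 2 gives a membership test for risk-averse safe sets: accept $\mathbf x$ if $\hat{\mathcal J}\le r-\delta$. For each $\mathbf x$, with probability at least $1-\delta$, the test accepts if $\mathbf x\in\mathcal S^{r-2\delta}_{\alpha/\lambda^2}(\varepsilon,\delta)$ and rejects if $\mathbf x\notin\mathcal S_\alpha^r$.

The next result compares the policy with the optimum of the original system itself.

**Corollary 1 (Removing the margin).** Let Assumption 1 hold, and let $\delta\in(0,1/2]$. Suppose that $p^*(\varepsilon_0,\varepsilon_0)\ge e^{-k}$ for given $\varepsilon_0\in(0,1/2]$ and $k\ge1$, with $k,1/\varepsilon_0\le M$. Then, with probability at least $1-\delta$, one can compute a policy with $P^\pi(Y=0)\ge p^*-\delta$ in

$$
\exp\Big(O\Big(\frac{k\log^2M}{\varepsilon_0\delta}\Big)\Big)
$$

operations. For fixed $\varepsilon_0$ and $\delta$, this is quasi-polynomial whenever $k$ is polylogarithmic in $M$.

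*Proof.* We first show that $p^*(\varepsilon,\varepsilon)$ is log-concave in $\rho=1/(1+\varepsilon)$. Scale the stressed trajectory and inputs by $\rho$. In the notation of Lemma 1, this gives $\tilde z=\rho\bar z+H\omega+\Gamma\tilde u$. A constraint $\langle b,z\rangle+c+\varepsilon\le0$ becomes $\langle b,\tilde z\rangle+\rho c+1-\rho\le0$. The input bound becomes $\|\tilde u\|_\infty\le2\rho-1$. Safety is therefore a closed convex condition on $(\rho,\tilde u,\omega)$.

Start with its indicator and eliminate variables in reverse chronological order, maximizing over inputs and integrating over Gaussian coordinates. Both operations preserve log-concavity, the latter by Prékopa's theorem that marginals of log-concave functions are log-concave [23]. They also preserve upper semicontinuity, and the inputs range over a compact set. Measurable maximizers thus exist [24, Prop. 7.33], and the recursion returns $p^*(\varepsilon,\varepsilon)$. This is the log-concavity argument of [5], with $\rho$ as an additional variable.

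Put $\beta:=\delta/(5k)$, and define $\varepsilon$ by $\varepsilon/(1+\varepsilon)=\beta\varepsilon_0/(1+\varepsilon_0)$. Then $\beta\varepsilon_0/2\le\varepsilon\le\delta/10$. Log-concavity gives

$$
p^*(\varepsilon,\varepsilon)\ge(p^*)^{1-\beta}e^{-\beta k}\ge p^*-\delta/5 .
$$

Apply part 1 of Theorem 2 with both stress parameters equal to $\varepsilon$. Since $\lambda^2-1\le3\varepsilon$, it loses at most a further $4\varepsilon$. ∎

**Remark 1 (Policy deployment).** Offline, compute the polynomial plan $(a,v)$. Online, repeat four steps:

1. Extract the newly observed coordinates of $\omega$.
2. Split each into $\ell$ parts using (7).
3. Compute $\xi_i=\zeta_i-v_i(\xi_1,\dots,\xi_{i-1})$ in order.
4. Evaluate the next coordinates of $a(\xi)$, solve (6) for the inputs, and apply their clipped values.

The plan is polynomial in the fictitious noise. The policy is generally not a low-degree polynomial in the observations.

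## V. Examples at the Limits of the Method

The following examples show that the Gaussian noise and the margin both matter. NP-hardness refers to polynomial-time Turing reductions. In both examples, Assumption 1 holds with $M$ polynomial in the input length.

**Proposition 1 (Finitely supported noise).** Let $N=1$, and let $W_0$ be uniform on the signed unit vectors $\{\pm e_1,\dots,\pm e_k\}$. It is NP-hard to distinguish

$$
p^*(1/2,1/k)\ge\tfrac12k^{-1/10}\qquad\text{from}\qquad p^*\le\tfrac12k^{-9/10}.
$$

For large $k$, the guarantee in part 1 of Theorem 2 would separate these cases.

*Proof.* For a graph on $k\ge10$ vertices, it is NP-hard to distinguish independence number at least $k^{9/10}$ from at most $k^{1/10}$ [25]. Let $X_0=0$, $X_1=(u,w)$, and $g_0=\|x\|_\infty-2$. Let $g_1$ be the maximum of

$$
\|x\|_\infty-2,\qquad-\sum_iw_i,\qquad u_j-u_i+1.2\,w_i-1.1\quad\text{for all ordered edges }(i,j).
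$$

In the original system, each outcome $-e_i$ is unsafe. If $e_i$ and $e_j$ were both safe for adjacent $i,j$, we would have $u_j<u_i<u_j$. Hence $p^*$ is at most the independence number divided by $2k$.

Conversely, put $u_i=1/2$ on an independent set and $u_i=-1/2$ elsewhere. For $i$ in that set, the stressed outcome $w=1.5\,e_i$ gives $g\le-0.1\le-1/k$. ∎

**Proposition 2 (No margin).** With Gaussian noise and state feedback, it is NP-hard to distinguish $p^*\ge0.9$ from $p^*\le0.2$.

The proof, in the Appendix, embeds the sum-check protocol of [26] in a linear system.

## VI. Conclusions

For linear-Gaussian systems with clipped polyhedral costs and bounded operating regions, both probabilistic and risk-averse safety can be optimized in quasi-polynomial time, up to any fixed noise margin. Neither stability nor full observation is needed. We do not know whether polynomial time is possible at a fixed margin, or whether the result extends to general log-concave noise. Nonlinear models, including the stormwater model of [1], remain outside its scope.

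## VII. Appendix

### A. Proof of Proposition 2

*Arithmetization.* Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [27]. Take such a formula with $k$ variables and $c$ clauses. Let $f=f_1\cdots f_c$, where $f_j$ is the multilinear indicator of clause $j$. Then $f$ has degree at most three in each variable, and $S:=\sum_{x\in\{0,1\}^k}f(x)$ counts the satisfying assignments.

If $S>0$, it has at most $k$ prime factors. It therefore suffices to decide whether $S\equiv0\pmod q$ for each of $k+1$ primes $q$ of polynomial size. Given $r_1,\dots,r_{i-1}\in\mathbb F_q$, put

$$
f^{(i)}(X):=\sum_{x\in\{0,1\}^{k-i}}f(r_1,\dots,r_{i-1},X,x).
$$

*Parameters.* Let $\sigma:=1000k$ and $\beta:=1/\sigma$. For an integer $r$, *cell* $r$ is the interval $[r,r+1-\beta]$. Let $\chi$ be the piecewise-linear interpolant of $w^2$ at all cell endpoints.

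We run $I$ copies of a game in parallel, each with independent disturbances $w_1,\dots,w_k\sim\mathcal N(0,\sigma^2)$. Put $\mu:=kE\chi(w_1)$. By Chebyshev's inequality, there are polynomially bounded integers $I$ and $J$ such that, with probability at least $0.98$:

- the average of $\sum_i\chi(w_i)$ over the copies is within $\beta/40$ of $\mu$;
- every disturbance lies in $[-J,J]$.

Call this event $\mathcal E$. Compute a rational $\hat\mu$ within $\beta/40$ of $\mu$ by numerical integration. Keep the cells $-J,\dots,J$, and take $q>2J+1$, so that their labels are distinct in $\mathbb F_q$.

*The system.* In round $i$ of each copy, the controller first chooses a probability vector $\theta_i$ on the polynomials of degree at most three over $\mathbb F_q$. It then observes $w_i$ and chooses a probability vector $y_i$ on the cell endpoints, with mean $w_i$. At the end, it chooses probability vectors $\nu_0,\dots,\nu_c$ on $\mathbb F_q$. The state records all choices and disturbances.

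Let $\mathrm{miss}_i(r)$ be the weight of $y_i$ outside cell $r$. Define

$$
\mathrm{in}_i(b):=\theta_i\{h:h(0)+h(1)=b\},\qquad\mathrm{in}_{k+1}:=\nu_c,\qquad\mathrm{out}_i(r,b):=\theta_i\{h:h(r)=b\}.
$$

Safety requires the conditions above, together with $\mathrm{in}_1(0)=\nu_0(1)=1$ and

$$
\mathrm{in}_{i+1}(b)\le\mathrm{out}_i(r,b)+\mathrm{miss}_i(r), \tag{11}
$$

$$
\nu_j\big(b\,f_j(\mathbf r)\big)\ge\nu_{j-1}(b)-\sum_{i\in\text{clause }j}\mathrm{miss}_i(r_i). \tag{12}
$$

These are imposed for all $b\in\mathbb F_q$, all cells $r$, and all assignments $\mathbf r$ of cells to the variables of clause $j$. Safety also requires a *budget*: the average over the copies of $\sum_i\sum_ey_i(e)e^2$ is at most $\hat\mu+\beta/10$.

These are polynomially many linear constraints, and they define $g_N$. Adding $\|x\|_\infty\le J+2$ at every time ensures Assumption 1.

*The case $S\equiv0$.* Round $w_i$ randomly to a neighboring endpoint, preserving its mean, and let $r_i$ be that endpoint's cell. Put $y_i$ at the endpoint, $\theta_i$ at $f^{(i)}$, and $\nu_j$ at $f_1(\mathbf r)\cdots f_j(\mathbf r)$. These point masses satisfy the initial conditions, (11), and (12).

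Averaging over the roundings gives a causal policy that satisfies the same linear constraints. Under this policy, $y_i$ has mean $w_i$ and second moment $\chi(w_i)$. It is safe on $\mathcal E$, so $p^*\ge0.98$.

*The case $S\not\equiv0$.* Fix a policy and put $r_i:=\lfloor w_i\rfloor$. Let $\gamma_i$ be the $\theta_i$-weight of the polynomials $h\ne f^{(i)}$ with $h(r_i)=f^{(i)}(r_i)$. Set $\gamma_i:=0$ if $\theta_i$ is not a probability vector or $|w_i|>J$. Both $\theta_i$ and $f^{(i)}$ are fixed before $w_i$ is drawn, and distinct polynomials of degree at most three agree in at most three points. Hence $E\gamma_i\le3/\sigma$.

A disturbance falls between cells with probability at most $2\beta$. Thus

$$
Z:=\sum_i\gamma_i+\mathbf 1\{\text{some }w_i\text{ falls between cells}\}
$$

has mean at most $0.005$. With probability at least $0.9$, its average over the copies is at most $0.05$. Suppose that this event and $\mathcal E$ both hold, and that the trajectory is safe.

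By convexity of $\chi$, the excess $x_i:=\sum_ey_i(e)e^2-\chi(w_i)$ is nonnegative. If $w_i$ lies in cell $r_i$, then

$$
x_i=\sum_ey_i(e)(e-r_i)(e-r_i-1+\beta)\ge\beta\,\mathrm{miss}_i(r_i).
$$

Consider a copy whose disturbances all lie in cells. Put $b_0:=S$ and $b_i:=f^{(i)}(r_i)$. We have $\mathrm{in}_1(b_0)=0$. Since $f^{(i)}(0)+f^{(i)}(1)=b_{i-1}$, we also have

$$
\mathrm{out}_i(r_i,b_i)\le\mathrm{in}_i(b_{i-1})+\gamma_i .
$$

Iterating (12) and (11) gives, respectively, the two inequalities

$$
1-3\sum_i\mathrm{miss}_i(r_i)\le\nu_c(f(\mathbf r))\le\sum_i\big(\gamma_i+\mathrm{miss}_i(r_i)\big).
$$

Therefore $1\le Z+(4/\beta)\sum_ix_i$. This also holds in the remaining copies, where $Z\ge1$.

The average of $\sum_ix_i$ over the copies thus exceeds $\beta/5$. On $\mathcal E$, however, the budget bounds it by $3\beta/20$. This contradiction shows that $p^*\le0.12$. ∎
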